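\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sn}{\mathcal{S}^{(n)}}
\newcommand{\fA}{\mathfrak{A}}
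\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jj}{\mathsf{j}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotic representation of locally asymptotically normal\\
quantum statistical models without $D$-extendibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We remove the hypothesis of $D$-extendibility from the asymptotic representation
theorem of Fujiwara and Yamagata [{\it Ann.\ Statist.} {\bf 51} (2023) 1159--1182].
Every locally asymptotically normal sequence of quantum statistical models is
represented in a coherent state model that depends only on its complex information
matrix. We also classify the exact limits of such sequences. They need not be
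Gaussian: they are the exponential tilts of the extensions of a Gaussian state to a
QWEP von Neumann algebra. A single scalar equality decides whether the Gaussian model
carried by a given finite or countable list of observables is the exact limit.
Applications include a tight local asymptotic minimax theorem under local asymptotic
normality alone, and the sharp universal lower bound $12-8\sqrt2$ for the efficiency
of estimation from the central sequence.
\end{abstract}

%---------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%---------------------------------------------------------------

Local asymptotic normality (LAN) of classical models $\{P^{(n)}_\theta\}$ at
$\theta_0\in\R^d$ is the expansion
\begin{equation}\label{eq:lan}
 \log\frac{dP^{(n)}_{\theta_0+h/\sqrt n}}{dP^{(n)}_{\theta_0}}
 =h^\top\Delta^{(n)}-\frac12h^\top Jh+o_P(1),
 \qquad \Delta^{(n)}\rightsquigarrow N(0,J).
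\end{equation}
It yields lower bounds through Le Cam's representation theorem
\cite[Theorem 7.10]{vaart}: if a sequence of statistics has a limit law under every
$h$, then these laws are those of one randomized statistic in the model $N(Jh,J)$.
Nothing beyond \eqref{eq:lan} has to be assumed.

Several quantum versions of LAN are in use. Gu\c{t}\u{a} and Kahn \cite{GK,KG}
constructed channels between i.i.d.\ models and Gaussian models, and Gu\c{t}\u{a} and
Jen\v{c}ov\'a \cite{GJ} studied the convergence of Connes cocycles. The direct
counterpart of \eqref{eq:lan} is due to Yamagata, Fujiwara and Gill \cite{YFG} and to
Fujiwara and Yamagata \cite{FY20}. We recall it now.

Let $\Sn=\{\rho^{(n)}_\theta:\theta\in\Theta\subset\R^d\}$ be families of density
operators on finite dimensional Hilbert spaces $\cH^{(n)}$, and let $\theta_0$ be an
interior point of $\Theta$. Write $\rho_n:=\rho^{(n)}_{\theta_0}$ and
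$\rho_{n,h}:=\rho^{(n)}_{\theta_0+h/\sqrt n}$, with $\rho_{n,h}:=\rho_n$ if the
parameter falls outside $\Theta$. For a list $X^{(n)}=(X^{(n)}_i)$ of observables put
$X^{(n)}(\xi):=\sum_i\xi^iX_i^{(n)}$. Given a complex matrix $\Sigma\ge0$, the notation
$X^{(n)}\rightsquigarrow N(0,\Sigma)$ means that
\begin{equation}\label{eq:conv}
 \lim_{n\to\infty}\Tr\rho_n\prod_{t=1}^ke^{\ii X^{(n)}(\xi_t)}
 =\exp\Big(-\frac12\sum_t\xi_t^\top\Sigma\xi_t-\sum_{t<u}\xi_u^\top\Sigma\xi_t\Big)
\end{equation}
for all $k$ and all finitely supported real vectors $\xi_1,\dots,\xi_k$. A square-root
likelihood ratio is an operator $R^{(n)}_h\ge0$ such that
$\rho_{n,h}-R^{(n)}_h\rho_nR^{(n)}_h$ is positive and orthogonal to $\rho_n$.

\begin{definition}[q-LAN \cite{FY20,FY23}]\label{def:qlan}
Let $J=V+\ii S\ge0$ be a $d\times d$ matrix with real part $V>0$. The sequence $\Sn$ is
{\em q-LAN} at $\theta_0$ with matrix $J$ if there is a list
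$\Delta^{(n)}\rightsquigarrow N(0,J)$ such that, for every $h\in\R^d$,
\[
 R^{(n)}_h+O^{(n)}_h
 =\exp\Big\{\frac12\big(\Delta^{(n)}(h)+o_h^{(n)}\big)-\frac14h^\top Vh\Big\}.
\]
The remainders are observables such that $\Tr\rho_n(O_h^{(n)})^2\to0$ and
$(\Delta^{(n)}(h),o_h^{(n)})\rightsquigarrow N(0,\mathrm{diag}(h^\top Vh,0))$.
\end{definition}

Fujiwara and Yamagata \cite{FY23} showed that a q-LAN sequence need not be represented
in the obvious model $N(Vh,J)$. They proved a representation theorem in a larger
Gaussian model under an additional hypothesis, $D$-extendibility, and asked whether
this hypothesis can be weakened \cite[Section 6]{FY23}. Karmakar, Lahiry and Yamagata
\cite{KLY} have recently given a subsequential form of the theorem and applied it to
testing, under the same hypothesis. In this paper we show that the hypothesis can be
dropped, determine all the limits that then occur, and characterize the cases in which
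the conclusion of \cite{FY23} holds as it stands.

Several of our tools come from elsewhere. The purifications $R^{(n)}_h\sqrt{\rho_n}$
go back to Uhlmann \cite{Uhlmann}; see \cite{Matsumoto,Zhou} for pure models and
purifications in Cram\'er--Rao theory. Comparing experiments through finite decision
problems is Le Cam's method \cite{LeCam}. We use the ultraproducts of
\cite{Raynaud,AH}, and Lemma \ref{lem:qwep} is a statistical variant of the known
relation between QWEP and matrix approximation \cite{Kirchberg,AHW}. The two-sided
Gram matrix and the doubled Gaussian state in Section \ref{sec:proofC} are taken from
\cite{FY23}. Passing from tests to sufficiency by Frenkel's formula is an idea of
Jen\v{c}ov\'a \cite{Jencova}.

Section \ref{sec:main} states the results. Section \ref{sec:prelim} collects the
tools, and Section \ref{sec:proof} contains the main proofs. Section \ref{sec:appl}
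treats minimax estimation and independent observations, and Section \ref{sec:concl}
lists what remains open. The proofs for Sections \ref{sec:prelim} and \ref{sec:appl}
are in Appendices \ref{app:lemmas} and \ref{app:appl}.

%---------------------------------------------------------------
\section{Main results}\label{sec:main}
%---------------------------------------------------------------

A {\em model} $\cE=(\cN,\{\varphi_h\}_{h\in\R^d})$ is a norm continuous family of
normal states on a von Neumann algebra $\cN$. POVMs are defined on the Borel sets of
$\R^s$, with $s$ arbitrary.

\begin{definition}\label{def:limit}
A model $\cE$ {\em represents} $\Sn$ if the following holds. Whenever $M^{(n)}$ are
POVMs such that, along some subsequence, the laws $\Tr\rho_{n,h}M^{(n)}(\cdot)$
converge weakly to a probability measure $\cL_h$ for every $h$, there is a POVM $M$ in
$\cN$ with $\varphi_h\circ M=\cL_h$ for every $h$.

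The model is {\em attainable} if for every POVM $M$ in $\cN$ there are POVMs $M^{(n)}$
whose laws converge weakly to $\varphi_h\circ M$ for every $h$. A model with both
properties is a {\em limit model} of $\Sn$.
\end{definition}

Any two limit models of a sequence have the same families of laws
$(\varphi_h\circ M)_h$.

We describe Gaussian models in Fock space. Let $\Sigma\ge0$ be an $r\times r$ matrix,
$d\le r\le\infty$, whose upper left block is $J$. Take a complex Hilbert space
$\fh=\fh_\Sigma$ spanned by vectors $e_i$ with $\ip{e_j}{e_i}=\Sigma_{ij}$; inner
products are linear in the second argument. Put $e(\xi):=\sum_i\xi^ie_i$, and let $H$
be the closed real span of the $e_i$. On the symmetric Fock space $\Gamma(\fh)$ with
vacuum $\psi$, let $X(v)=a(v)+a^*(v)$ and $W(v)=e^{\ii X(v)}$. Set
\[
 \cA_\Sigma:=\{W(v):v\in H\}'',\qquad
 R_h:=\exp\Big\{\frac12X(e(h))-\frac14h^\top Vh\Big\},\qquad \psi_h:=R_h\psi
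 \qquad(h\in\R^d).
\]
The vacuum is cyclic for $\cA_\Sigma$, and $\psi_h$ is the coherent unit vector with
amplitude $e(h)/2$. Let $\phi_h$ be its state on $\cA_\Sigma$. We call
\[
 \cG_\Sigma:=(\cA_\Sigma,\{\phi_h\})\qquad\text{and}\qquad
 \cC_J:=\big(\BB(\Gamma(\fh_J)),\{\ip{\psi_h}{\cdot\,\psi_h}\}\big)
\]
the {\em Gaussian shift model} of $\Sigma$ and the {\em coherent model} of $J$. For
finite $r$, $\cG_\Sigma$ is the model $N((\re\Sigma)Fh,\Sigma)$ of \cite{FY23} with
$F=(I,0)^\top$. In particular $\cG_J$ is $N(Vh,J)$. The coherent model is itself a
Gaussian shift model, consisting of pure states of $\operatorname{rank}J$ modes.

In \cite{FY23}, a q-LAN sequence is called {\em $D$-extendible} if
$\Delta^{(n)}=F^\top X^{(n)}$ for a real matrix $F$ and a finite list
$X^{(n)}\rightsquigarrow N(0,\Sigma)$, with $\re\Sigma>0$, such that
\begin{equation}\label{eq:Dext}
 \lim_{n\to\infty}\Tr\sqrt{\rho_n}\,e^{\ii X^{(n)}(\xi)}\sqrt{\rho_n}\,e^{\ii X^{(n)}(\eta)}
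 =\exp\Big(-\frac12\xi^\top\Sigma\xi-\frac12\eta^\top\Sigma\eta
 -\xi^\top(\Sigma\#\Sigma^\top)\eta\Big)
\end{equation}
for all $\xi,\eta$. Here $\#$ is the geometric mean. The main result there
\cite[Theorem 2.4]{FY23} is that $N((\re\Sigma)Fh,\Sigma)$ then represents $\Sn$. Our
first theorem needs no such hypothesis.

\begin{theorem}[Representation theorem for all q-LAN models]\label{thm:A}
Let $\Sn$ be q-LAN with matrix $J$. Then $\cC_J$ represents $\Sn$, and $\cG_J$ is
attainable. Neither statement can be improved in terms of $J$ alone: for every $J$,
each of $\cC_J$ and $\cG_J$ is a limit model of some q-LAN sequence with matrix $J$.
\end{theorem}

Tight bounds for an individual sequence require its limit model. For this one has to
leave the Gaussian class.

\begin{example}\label{ex:mix}
For $0\le s\le1$ and $\theta\in\R$, consider the qubit states
\[
 \sigma_{s,\theta}:=\frac1{2\cosh\theta}\,e^{\theta\sigma_x/2}(I+s\sigma_z)e^{\theta\sigma_x/2},
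\]
and let
$\rho^{(n)}_\theta:=\frac12\sigma_{1,\theta}^{\otimes n}\oplus\frac12\sigma_{0,\theta}^{\otimes n}$.
Let $\Delta^{(n)}$ act on both summands as $n^{-1/2}$ times the sum of the $n$ copies
of $\sigma_x$. Then $R_h^{(n)}=e^{h\Delta^{(n)}/2}\cosh(h/\sqrt n)^{-n/2}$, so the
sequence is q-LAN at $0$ with $J=1$. Its limit model is the mixture
$\frac12\cC_1\oplus\frac12\cG_1$, in which the best test of size zero for $h=0$ has
power $\frac12(1-e^{-h^2/4})$. In a Gaussian shift model this power has the form
$1-e^{-bh^2}$. Hence no Gaussian shift model is a limit model. The details are in
Section \ref{sec:rest}.
\end{example}

\begin{definition}[Tilted model]\label{def:tilt}
Let $\cN$ be a von Neumann algebra that contains $\cA_J$ as a unital von Neumann
subalgebra. Let $\varphi=\ip{\Omega}{\cdot\,\Omega}$ be any normal state on $\cN$ that
extends $\phi_0$. The model
\[
 \varphi_h(y):=\ip{R_h\Omega}{yR_h\Omega}\qquad(y\in\cN,\ h\in\R^d)
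\]
is called a {\em $J$-tilted model}. We call it QWEP if $\cN$ has Kirchberg's QWEP
property, which is recalled in Section \ref{sec:facts}.
\end{definition}

The choices $\cN=\cA_J$ and $\cN=\BB(\Gamma(\fh_J))$, with the vacuum state, give
$\cG_J$ and $\cC_J$. Both are QWEP, as is every injective algebra.

\begin{theorem}[Exact representation theorem]\label{thm:B}
Let $J\ge0$ and $\re J>0$.
\begin{itemize}
\item[(i)] If $\Sn$ is q-LAN with matrix $J$, then every subsequence has a further
subsequence for which some QWEP $J$-tilted model is a limit model.
\item[(ii)] Every QWEP $J$-tilted model is a limit model of a q-LAN sequence with
matrix $J$ that consists of faithful states on finite dimensional Hilbert spaces.
\end{itemize}
\end{theorem}

We next identify the Gaussian cases. A {\em Gaussian extension} of $\Delta^{(n)}$ is a
finite or countable list $X^{(n)}\rightsquigarrow N(0,\Sigma)$ whose first $d$ entries
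are $\Delta^{(n)}$. A list with $\Delta^{(n)}=F^\top X^{(n)}$ takes this form once
$\Delta^{(n)}$ is placed in front of it, and this changes neither $H$ nor the Gaussian
model. Give $H$ the inner product $(\xi,\eta):=\re\ip\xi\eta$, and define operators on
$H$ by
\[
 \ip\xi\eta=(\xi,\eta)+\ii(\xi,D\eta),\qquad B:=(1+D^2)^{1/2}.
\]
The skew-adjoint contraction $D$ is Holevo's commutation operator \cite{Holevo} for the
Gaussian state. With $t_L(x):=\max\{-L,\min\{x,L\}\}$, put
\begin{equation}\label{eq:alpha}
 \alpha:=\lim_{L\to\infty}\liminf_{n\to\infty}\sum_{i=1}^d
 \Tr\sqrt{\rho_n}\,t_L(\Delta_i^{(n)})\sqrt{\rho_n}\,t_L(\Delta_i^{(n)}),
 \qquad
 \alpha_\Sigma:=\sum_{i=1}^d(e_i,Be_i).
\end{equation}
The limit in $L$ always exists. If $\Tr\rho_n(\Delta^{(n)}_i)^2\to V_{ii}$ for all $i$,
the truncation can be omitted, by uniform integrability. For a finite list with
$\re\Sigma>0$ one has $(e_i,Be_j)=(\Sigma\#\Sigma^\top)_{ij}$
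\cite[Appendix C]{FY23}. In the notation of \eqref{eq:Dext}, therefore,
$\alpha_\Sigma=\Tr F^\top(\Sigma\#\Sigma^\top)F$.

\begin{theorem}[Criterion for a Gaussian limit]\label{thm:C}
Let $\Sn$ be q-LAN, and let $X^{(n)}\rightsquigarrow N(0,\Sigma)$ be a Gaussian
extension of $\Delta^{(n)}$. Then $\alpha\le\alpha_\Sigma$, and the following are
equivalent.
\begin{itemize}
\item[(a)] $\alpha=\alpha_\Sigma$.
\item[(b)] $\cG_\Sigma$ is a limit model of $\Sn$.
\item[(c)] $\cG_\Sigma$ represents $\Sn$.
\item[(d)] $\cG_\Sigma$ has the representation property for $\{0,1\}$-valued POVMs.
\end{itemize}
\end{theorem}

So one equality for second moments of $\Delta^{(n)}$ replaces the family of identities
\eqref{eq:Dext}. Let $H_0$ be the smallest closed $D$-invariant subspace of $H$ that
contains $e_1,\dots,e_d$.

\begin{corollary}\label{cor:D}
A q-LAN sequence is $D$-extendible if and only if (a)--(d) hold for some finite
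Gaussian extension. If they hold for an extension with $\dim H_0=\infty$, the sequence
is not $D$-extendible.
\end{corollary}

Theorem \ref{thm:C} thus contains \cite[Theorem 2.4]{FY23}. The second case of the
corollary occurs already for independent qubits (Theorem \ref{thm:prod}).

%---------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
%---------------------------------------------------------------

The five lemmas of this section are proved in Appendix \ref{app:lemmas}.

\subsection{Truncated likelihood ratios}

The expansion in Definition \ref{def:qlan} is used only through the following
consequence.

\begin{lemma}\label{lem:trunc}
Let $\Sn$ be q-LAN, fix $h$, and put $g_L(x):=\min\{L,e^{x/2-h^\top Vh/4}\}$. Then
\[
 \lim_{L\to\infty}\limsup_{n\to\infty}
 \big\|\rho_{n,h}-g_L(\Delta^{(n)}(h))\,\rho_n\,g_L(\Delta^{(n)}(h))\big\|_1=0 .
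\]
\end{lemma}

\subsection{Values of finite decision problems}

For positive functionals $\varphi_1,\dots,\varphi_m$ on a unital $C^*$-algebra and a
real $m\times l$ matrix $c$, let
\[
 v_c(\{\varphi_i\}):=\sup\Big\{\sum_{i,j}c_{ij}\varphi_i(M_j):
 M_1,\dots,M_l\ge0,\ \sum_jM_j=1\Big\}.
\]
This value changes by at most $\sum_{i,j}|c_{ij}|\,\|\varphi_i-\varphi_i'\|$ when the
$\varphi_i$ are replaced by $\varphi_i'$. It is Lipschitz in $c$, uniformly over bounded
families. Fix an enumeration $h_1,h_2,\dots$ of $\Q^d$, and write
$v_c(\cE):=v_c(\{\varphi_{h_i}\})$ and $v_c(\Sn):=v_c(\{\rho_{n,h_i}\})$.

\begin{lemma}\label{lem:dense}
Let $\pi$ be a unital representation of a $C^*$-algebra $\fB$, and let $\varphi_i$ be
normal positive functionals on $\pi(\fB)''$. Then
$v_c(\{\varphi_i\circ\pi\})=v_c(\{\varphi_i\})$.
\end{lemma}

\begin{lemma}\label{lem:value}
Let $\cE$ be a model, and assume that
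\begin{equation}\label{eq:equi}
 \lim_{h'\to h}\limsup_{n\to\infty}\|\rho_{n,h}-\rho_{n,h'}\|_1=0\qquad(h\in\R^d).
\end{equation}
\begin{itemize}
\item[(i)] $\cE$ represents $\Sn$ if and only if $\limsup_nv_c(\Sn)\le v_c(\cE)$ for all
$c$. The representation property for two-valued POVMs implies this inequality for all
$c$ with two columns.
\item[(ii)] $\cE$ is attainable if and only if $\liminf_nv_c(\Sn)\ge v_c(\cE)$ for all $c$.
\end{itemize}
\end{lemma}

\subsection{Facts from the theory of operator algebras}\label{sec:facts}

Let $\omega$ be a free ultrafilter on the positive integers. Let $\cK$ be the Hilbert
space ultraproduct of the spaces of Hilbert--Schmidt operators on $\cH^{(n)}$. The
algebra $\fA:=\prod_n\BB(\cH^{(n)})$ of bounded sequences acts on $\cK$ by left
multiplication; call this representation $\pi$. Put
\begin{equation}\label{eq:ultra}
 \cM:=\pi(\fA)'',\qquad \Omega:=(\sqrt{\rho_n})_n\in\cK,\qquad \jj\,(Z_n)_n:=(Z_n^*)_n .
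\end{equation}
Then $\jj$ is an antiunitary involution, $\jj\Omega=\Omega$ and $\jj\cM\jj\subset\cM'$.
We use the following published results.

\begin{itemize}
\item[(F1)] A unital $C^*$-algebra $\fB\subset\BB(\cH)$ has the weak expectation
property (WEP) if there is a unital completely positive map $\BB(\cH)\to\fB^{**}$ that
is the identity on $\fB$. A quotient of such an algebra is called QWEP. Injective
algebras have the WEP, and QWEP passes to biduals and to corners
\cite{Kirchberg}, \cite[Section 4]{Ozawa}.

\item[(F2)] The algebra $\cM$ is in standard form on $\cK$, with conjugation $\jj$ and
with $\Omega$ in the positive cone \cite{Raynaud}, \cite[Section 3]{AH}. Hence, by
\cite{PW} and \cite[Theorem 1.1, Lemma 3.1]{Yamagami}, every Hermitian form $\gamma$ on
$\cM$ with $|\gamma(x,y)|\le\|x\Omega\|\,\|y^*\Omega\|$ satisfies
$\gamma(y,y)\le\ip{y\Omega}{\jj y^*\Omega}$.

\item[(F3)] For a closed real subspace $K$ of a complex Hilbert space, let $K'$ be the
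set of $v$ with $\im\ip vw=0$ for all $w\in K$. Then, on Fock space,
$\{W(v):v\in K\}'=\{W(v):v\in K'\}''$ \cite{Araki}.

\item[(F4)] The relative entropy $\DD$ of states on a $C^*$-algebra decreases under
restriction and is jointly weak$^*$ lower semicontinuous. It is unchanged on passing to
the weak closure in a representation where both states are normal
\cite[Chapter 5]{OP}. In finite dimensions \cite{Frenkel,HT},
\[
 \DD(\varphi\|\sigma)=\Phi(\varphi,\sigma)
 :=\int_1^\infty\big(t^{-1}\|(\varphi-t\sigma)_+\|+t^{-2}\|(\sigma-t\varphi)_+\|\big)\,dt,
\]
where $\|f_+\|=\sup_{0\le y\le1}f(y)$.

\item[(F5)] Let $\cA\subset\cN$ be a unital inclusion of von Neumann algebras, and let
$\sigma$ be a normal state on $\cN$. There is a normal completely positive contraction
$\Psi:\cN\to\cA$ such that $\varphi\circ\Psi=\varphi$ for every normal state $\varphi$
with $\DD(\varphi|_\cA\|\sigma|_\cA)=\DD(\varphi\|\sigma)<\infty$. This is Petz's theorem
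\cite{Petz}; see \cite[Chapter 6]{Hiai} for states that are not faithful.
\end{itemize}

Facts (F2), (F4) and (F5) enter only in the implication (d)$\Rightarrow$(a) of Theorem
\ref{thm:C}.

\subsection{Finite dimensional approximation}

\begin{lemma}\label{lem:ccr}
There are increasing finite dimensional unital $*$-subalgebras $\cF_k\subset\cA_J$ with
weakly dense union, and selfadjoint $X^{[k]}_1,\dots,X^{[k]}_d\in\cF_k$, such that for
every $h\in\R^d$
\[
 e^{\ii X^{[k]}(h)}\to W(e(h))\ \text{ strongly},\qquad
 e^{X^{[k]}(h)/2}\psi\to e^{X(e(h))/2}\psi .
\]
\end{lemma}

\begin{lemma}\label{lem:qwep}
Let $\varphi$ be a normal state on a QWEP von Neumann algebra $\cN$. Let $\cF\subset\cN$
be a finite dimensional unital $*$-subalgebra and $x_1,\dots,x_m\in\cF$. Fix
$\varepsilon>0$ and finitely many real matrices $c$ with at most $m$ rows. Then there
are a finite dimensional Hilbert space $\cH$, a unital $*$-homomorphism
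$\lambda:\cF\to\BB(\cH)$ and a faithful density operator $\rho$ such that, for all these
$c$,
\[
 \big\|\Tr\rho\lambda(\cdot)-\varphi|_\cF\big\|<\varepsilon,\qquad
 \big|v_c(\{\lambda(x_i)\rho\lambda(x_i)^*\})-v_c(\{\varphi(x_i^*\,\cdot\,x_i)\})\big|<\varepsilon .
\]
\end{lemma}

%---------------------------------------------------------------
\section{Proofs of the main results}\label{sec:proof}
%---------------------------------------------------------------

\subsection{Proof of Theorems \ref{thm:A} and \ref{thm:B}}\label{sec:proofB}

The unitaries $e^{\ii X^{(n)}(\xi)}$ need not satisfy the Weyl relations on the whole
ultraproduct. In Step 1 we find a corner of $\cM$ in which they do. In Step 2 we show
that this corner carries the limit of the states, which gives the representation
statements. In Step 3 we construct a sequence with a prescribed limit.

\subsubsection*{Step 1}

Let $\Sn$ be q-LAN, and fix $\omega$. For later use we work with an arbitrary Gaussian
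extension $X^{(n)}\rightsquigarrow N(0,\Sigma)$; the choice $X^{(n)}=\Delta^{(n)}$ is
always available. Put $W_\omega(\xi):=\pi((e^{\ii X^{(n)}(\xi)})_n)$. The right side of
\eqref{eq:conv} is the vacuum expectation of $\prod_tW(e(\xi_t))$. Hence
\[
 U:\ W(e(\xi_1))\cdots W(e(\xi_k))\psi\longmapsto W_\omega(\xi_1)\cdots W_\omega(\xi_k)\Omega
\]
preserves inner products. It extends to an isometry $\Gamma(\fh)\to\cK$ with
$W_\omega(\xi)U=UW(e(\xi))$.

Let $p$ be the projection onto the closed span of $\cM'U\Gamma(\fh)$. Then $p\in\cM$.
Its range is invariant under $W_\omega(\xi)$ and $W_\omega(\xi)^*=W_\omega(-\xi)$, so $p$
commutes with these unitaries. Put $\cN:=p\cM p$, and let $\cA\subset\cN$ be the von
Neumann algebra generated by the $W_\omega(\xi)p$.

The subspace $U\Gamma(\fh)$ reduces $\cA$, so $x\mapsto U^*xU$ is a normal
$*$-homomorphism of $\cA$ onto $\cA_\Sigma$. It is injective: if $xU=0$, then $x$
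vanishes on $\cM'U\Gamma(\fh)$, and $x=xp=0$. From now on we identify $\cA$ with
$\cA_\Sigma$. The vector state of $\Omega$ on $\cN$ extends $\phi_0$, and
$R_h\Omega=U\psi_h$. Thus
\[
 \cE_\omega:=(\cN,\{\varphi_h\}),\qquad \varphi_h:=\ip{U\psi_h}{\cdot\,U\psi_h},
\]
is a $J$-tilted model. It is QWEP by (F1), since $\cN$ is isomorphic to a corner of
$\fA^{**}$ and $\fA$ is injective.

\subsubsection*{Step 2}

For every bounded continuous function $f$,
\begin{equation}\label{eq:fc}
 \pi\big((f(\Delta^{(n)}(h)))_n\big)\Omega=Uf(X(e(h)))\psi .
\end{equation}
Indeed, this holds for trigonometric polynomials, which are dense in
$L^2(N(0,h^\top Vh))$. Both sides are isometric in $f$ for the norm of that space, the
left side by L\'evy's continuity theorem. Taking $f=g_L$ and using Lemma
\ref{lem:trunc}, we obtain
\begin{equation}\label{eq:states}
 \lim_\omega\Tr\rho_{n,h}a_n=\ip{U\psi_h}{\pi(a)U\psi_h}\qquad(a=(a_n)_n\in\fA).
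\end{equation}
Since $a$ and $\omega$ are arbitrary,
$\limsup_n\|\rho_{n,h}-\rho_{n,h'}\|_1\le2\|\psi_h-\psi_{h'}\|$. So every q-LAN sequence
satisfies \eqref{eq:equi}.

A finite POVM in $\fA$ is the same as a sequence of finite POVMs. By \eqref{eq:states},
Lemma \ref{lem:dense} and $pU=U$,
\begin{equation}\label{eq:values}
 \lim_\omega v_c(\Sn)=v_c(\cE_\omega)\ge v_c(\cG_\Sigma)\qquad\text{for all }c.
\end{equation}
The inequality holds because $\cA_\Sigma\subset\cN$.

Now take $X^{(n)}=\Delta^{(n)}$. If $M$ is a POVM in $\cN$, then $U^*MU$ is a POVM on
$\Gamma(\fh_J)$ whose law under $\psi_h$ is $\varphi_h\circ M$. Hence
$v_c(\cE_\omega)\le v_c(\cC_J)$. As $\omega$ is arbitrary,
\[
 v_c(\cG_J)\le\liminf_nv_c(\Sn)\le\limsup_nv_c(\Sn)\le v_c(\cC_J).
\]
By Lemma \ref{lem:value}, $\cC_J$ represents $\Sn$ and $\cG_J$ is attainable.

Given a subsequence, choose a further one along which $v_c(\Sn)$ converges for every
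rational matrix $c$, and hence for every $c$. Let $\omega$ contain its index set. By
\eqref{eq:values} and Lemma \ref{lem:value}, $\cE_\omega$ is a limit model of this
subsequence. This proves Theorem \ref{thm:B}(i).

\subsubsection*{Step 3}

Let $\cE=(\cN,\{\varphi_h\})$ be a QWEP $J$-tilted model with $\varphi=\varphi_0$. Take
$X^{[n]}$ from Lemma \ref{lem:ccr}, and put $x_{n,h}:=e^{X^{[n]}(h)/2}\in\cF_n$. Since
$\varphi$ extends $\phi_0$,
\begin{equation}\label{eq:normconv}
 \big\|\varphi(x_{n,h}\,\cdot\,x_{n,h})-e^{h^\top Vh/2}\varphi_h\big\|\to0 .
\end{equation}
Enumerate the rational matrices. Apply Lemma \ref{lem:qwep} to $\cF_n$, to the first $n$
matrices and to the elements $x_{n,h_i}$ corresponding to their rows, with
$\varepsilon=n^{-1}(\sup_{|h|\le n}\|x_{n,h}\|^2)^{-1}$. We obtain $\cH^{(n)}$,
$\lambda_n$ and $\rho_n$. Define
\[
 \Delta_i^{(n)}:=\lambda_n(X_i^{[n]}),\qquad z_n(h):=\Tr\rho_ne^{\Delta^{(n)}(h)},\qquad
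 \rho_{n,h}:=z_n(h)^{-1}e^{\Delta^{(n)}(h)/2}\rho_ne^{\Delta^{(n)}(h)/2},
\]
and $\rho_\theta^{(n)}:=\rho_{n,\sqrt n\theta}$.

The first estimate of Lemma \ref{lem:qwep}, together with Lemma \ref{lem:ccr}, gives
$\Delta^{(n)}\rightsquigarrow N(0,J)$ and $z_n(h)\to e^{h^\top Vh/2}$. The square-root
likelihood ratio is $z_n(h)^{-1/2}e^{\Delta^{(n)}(h)/2}$. So the sequence is q-LAN at
$0$, with $O^{(n)}_h=0$ and with $o_h^{(n)}$ a scalar that tends to zero.

The second estimate and \eqref{eq:normconv} give
\[
 v_c(\{z_n(h_i)\rho_{n,h_i}\})\to v_c(\{e^{h_i^\top Vh_i/2}\varphi_{h_i}\})
\]
for rational $c$, hence locally uniformly in $c$. Dividing the $i$th row of $c$ by
$z_n(h_i)$, we get $v_c(\Sn)\to v_c(\cE)$. By Lemma \ref{lem:value}, $\cE$ is a limit
model. This proves Theorem \ref{thm:B}(ii). The cases $\cE=\cC_J$ and $\cE=\cG_J$ give
the last assertion of Theorem \ref{thm:A}. \qed

\subsection{Proof of Theorem \ref{thm:C}}\label{sec:proofC}

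We keep the notation of Steps 1 and 2 above, for the given extension and an arbitrary
$\omega$. Step 1 shows that (a) forces a linear relation between the left and right
actions of $H_0$ on $\Omega$. Step 2 integrates this relation, and Step 3 deduces (b).
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are trivial, and Step 4 proves
(d)$\Rightarrow$(a).

\subsubsection*{Step 1}

Let $\cK_{\rm sa}$ be the closure of $\{\pi(a)\Omega:a=a^*\in\fA\}$. The form
$\ip v{\jj v'}$ is real, symmetric and nonnegative on $\cK_{\rm sa}$, because
$\Tr\sqrt{\rho_n}\,a\sqrt{\rho_n}\,a'$ has these properties for selfadjoint $a,a'$.
Regard $\xi\in H$ as the one-particle vector $X(\xi)\psi$. By Kaplansky's density
theorem, $U\xi=\lim_Lt_L(X(\xi))\Omega$ lies in $\cK_{\rm sa}$. So
\[
 (\xi,A\eta):=\ip{U\xi}{\jj U\eta}\qquad(\xi,\eta\in H)
\]
defines a positive operator $A=A_\omega$ on $H$. By \eqref{eq:fc},
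\begin{equation}\label{eq:Ue}
 Ue_i=\lim_{L\to\infty}\pi\big((t_L(\Delta^{(n)}_i))_n\big)\Omega\qquad(i\le d),
\end{equation}
at a rate that does not depend on $\omega$. Hence the limit in \eqref{eq:alpha} exists,
and $\alpha=\inf_\omega\sum_{i\le d}(e_i,A_\omega e_i)$.

On the abstract complexification $H_\C$ of $H$, put $P:=1+\ii D\ge0$ and
$\bar P:=1-\ii D\ge0$. The Gram operator of the two families $U\xi$ and $\jj U\xi$ is
\[
 \begin{pmatrix}P&A\\A&\bar P\end{pmatrix}\ge0 .
\]
The geometric mean is the largest positive off-diagonal entry for which such a matrix
is positive \cite{Ando}. Therefore $A\le P\#\bar P=(P\bar P)^{1/2}=B$. This proves
$\alpha\le\alpha_\Sigma$. With $Q:=B-A\ge0$, condition (a) says that $Qe_i=0$ for all
$i\le d$ and all $\omega$.

Put $T:=(1+B)^{-1}D$. Then $DT=B-1$ and $D=2T(1-T^2)^{-1}$. Each of $D$ and $T$ is a
norm limit of real polynomials in the other, so they have the same closed invariant
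subspaces. For $\xi,\eta\in H$, the Gram operator gives
\[
 \tfrac12\big\|(1-\jj)U\xi-\ii(1+\jj)U\eta\big\|^2
 =(\xi,(1-A)\xi)+(\eta,(1+A)\eta)-2(D\xi,\eta).
\]
For $\eta=T\xi$ the right side would vanish if $A$ were replaced by $B$. Hence
\[
 \tfrac12\big\|(1-\jj)U\xi-\ii(1+\jj)UT\xi\big\|^2+(T\xi,QT\xi)=(\xi,Q\xi).
\]
Both terms on the left vanish for $\xi\in\ker Q$. In particular $\ker Q$ is
$T$-invariant. Under (a) it therefore contains $H_0$, and
\begin{equation}\label{eq:relation}
 (1-\jj)U\zeta=\ii(1+\jj)UT\zeta\qquad(\zeta\in H_0).
\end{equation}

\subsubsection*{Step 2}

Assume (a). Put $W'(\eta):=\jj W(-\eta)\jj\in\cM'$, and for $z=(\xi,\eta)\in H_0\oplus H_0$
let
\[
 \mathsf W(z):=W(\xi)W'(\eta),\qquad \mathsf u(z):=U\xi+\jj U\eta,\qquad
 \chi(z):=\ip\Omega{\mathsf W(z)\Omega}.
\]
The $\mathsf W(z)$ are unitaries on the range of the projection $p\,\jj p\jj$, which
contains $\Omega$. They satisfy
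\[
 \mathsf W(z)\mathsf W(z')=e^{-\ii s(z,z')}\mathsf W(z+z'),\qquad
 s(z,z'):=(\xi,D\xi')-(\eta,D\eta'),
\]
and $\frac d{dt}\mathsf W(tz)\Omega|_{t=0}=\ii\mathsf u(z)$. Factoring $\mathsf W(z+ty)$
in both orders gives two expressions for the directional derivative:
\begin{equation}\label{eq:deriv}
 \partial_y\chi(z)=\ii s(z,y)\chi(z)+\ii\ip\Omega{\mathsf W(z)\mathsf u(y)}
 =-\ii s(z,y)\chi(z)+\ii\ip{\mathsf u(y)}{\mathsf W(z)\Omega}.
\end{equation}
Take $y=(\zeta,-\zeta)$ and $y'=(T\zeta,T\zeta)$ with $\zeta\in H_0$. By
\eqref{eq:relation}, $\mathsf u(y)=\ii\mathsf u(y')$. We add the two expressions in
\eqref{eq:deriv} for $y$, and then use their equality for $y'$:
\[
 2\partial_y\chi(z)
 =\ip{\mathsf u(y')}{\mathsf W(z)\Omega}-\ip\Omega{\mathsf W(z)\mathsf u(y')}
 =2s(z,y')\chi(z)=-2(\xi-\eta,(1-B)\zeta)\,\chi(z).
\]
The function $\chi_0(z):=\exp\{-\frac12\|\xi\|^2-\frac12\|\eta\|^2-(\xi,B\eta)\}$
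satisfies the same equation. So $\chi/\chi_0$ is constant along every direction
$(\zeta,-\zeta)$. It equals $1$ when $\eta=0$, because the state of $\Omega$ on
$\cA_\Sigma$ is $\phi_0$. Hence
\begin{equation}\label{eq:chi}
 \chi=\chi_0\qquad\text{on }H_0\oplus H_0 .
\end{equation}

\subsubsection*{Step 3}

Let $q$ be the projection onto the closed span of the vectors $\mathsf W(z)\Omega$. On
$\Gamma((H_0)_\C)$, the Weyl operators $W(P^{1/2}\xi+\bar P^{1/2}\eta)$ obey the same
relations as the $\mathsf W(\xi,\eta)$, and their vacuum expectation is $\chi_0$. The
vacuum is cyclic for them, since $P^{1/2}+\bar P^{1/2}\ge\sqrt2$. By \eqref{eq:chi}, a
unitary from $q\cK$ onto this Fock space carries $W(\xi)$ to $W(P^{1/2}\xi)$ and
$W'(\eta)$ to $W(\bar P^{1/2}\eta)$.

Write $P^{1/2}=P_1+\ii P_2$, where $P_1,P_2$ are commuting real operators and
$P_1\ge1/\sqrt2$. Let $v=v_1+\ii v_2$ with $v_1,v_2\in H_0$. Then
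\[
 v\in(\bar P^{1/2}H_0)'\iff\bar P^{1/2}v\in H_0\iff P_1v_2=P_2v_1\iff v=P^{1/2}P_1^{-1}v_1 .
\]
Thus $(\bar P^{1/2}H_0)'=P^{1/2}H_0$. Let $\cA_0\subset\cA_\Sigma$ be generated by the
$W(\xi)$, $\xi\in H_0$. By (F3), the commutant of the $W'(\eta)$ on $q\cK$ is $\cA_0q$.

Let $M$ be a finite POVM in $\cN$. Both $M_j$ and $q$ commute with the $W'(\eta)$, so
$qM_jq\in\cA_0q$. The algebra $\cA_0q$ is isomorphic to a direct summand of $\cA_0$.
Hence there is a POVM $\tilde M$ in $\cA_0$ with $\tilde M_jq=qM_jq$. Since
$R_h\Omega\in\overline{\cA_0\Omega}\subset q\cK$, we get
$\varphi_h(M_j)=\phi_h(\tilde M_j)$ for all $h$. Therefore
$v_c(\cE_\omega)=v_c(\cG_\Sigma)$ for all $c$ and $\omega$. Now (b) follows from
\eqref{eq:values} and Lemma \ref{lem:value}.

\subsubsection*{Step 4}

Assume (d). By Lemma \ref{lem:value}(i) and \eqref{eq:values},
$v_c(\Sn)\to v_c(\cG_\Sigma)$ for all $c$ with two columns. Hence
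\begin{equation}\label{eq:tests}
 \Tr\Big(\sum_jb_j\rho_{n,h_j}\Big)_+\longrightarrow\Big\|\Big(\sum_jb_j\phi_{h_j}\Big)_+\Big\|
\end{equation}
for finitely supported real $(b_j)$, and by approximation for summable $(b_j)$. Let
$\bar\rho_n$, $\bar\varphi$ and $\bar\phi$ be the averages of $\rho_{n,h_j}$,
$\varphi_{h_j}$ and $\phi_{h_j}$ with weights $2^{-j}$. We claim that
\begin{equation}\label{eq:chain}
 \DD(\varphi_{h_j}\|\bar\varphi)\le\lim_\omega\DD(\rho_{n,h_j}\|\bar\rho_n)
 =\Phi(\phi_{h_j},\bar\phi)\le\DD(\phi_{h_j}\|\bar\phi)\le\DD(\varphi_{h_j}\|\bar\varphi)\le j\log2 .
\end{equation}
The first inequality is lower semicontinuity on $\fA$, together with \eqref{eq:states}.
The equality follows from (F4), \eqref{eq:tests} and dominated convergence, since the
first term of the integrand vanishes for $t\ge2^j$.

For the next inequality, note that $\Phi$ is the increasing limit of its values on any
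increasing sequence of subalgebras with weakly dense union. This follows from
Kaplansky's theorem and monotone convergence. Apply it to the algebras of finite
sublists in $\cA_\Sigma$. Then apply it within each of these to the finite dimensional
subalgebras of Lemma \ref{lem:ccr}, after discarding real-linearly dependent $e_i$. On
a finite dimensional subalgebra, $\Phi$ is the relative entropy of the restrictions,
which is at most $\DD(\phi_{h_j}\|\bar\phi)$. The last two inequalities in
\eqref{eq:chain} are monotonicity and $\varphi_{h_j}\le2^j\bar\varphi$.

By \eqref{eq:chain} and (F5), composed with $y\mapsto pyp$, there is a completely
positive contraction $\Psi:\cM\to\cA_\Sigma$ such that
\[
 \ip{\psi_h}{\Psi(y)\psi_h}=\ip{U\psi_h}{yU\psi_h}\qquad(y\in\cM)
\]
for rational $h$, hence for all $h$. The Schwarz inequality gives
$\|\Psi(y)\psi\|\le\|y\Omega\|$. For $y=y^*$ and $i\le d$, differentiation at $h=0$
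gives $\re\ip{e_i}{\Psi(y)\psi}=\re\ip{Ue_i}{y\Omega}$. For $y_L:=t_L(X(e_i))$ it
follows that
\begin{equation}\label{eq:Psi}
 \|\Psi(y_L)\psi-e_i\|\le\|y_L\Omega-Ue_i\|\to0\qquad(L\to\infty).
\end{equation}

The map $\xi\mapsto P^{1/2}\xi$ on $H$ preserves complex inner products, so it embeds
$\fh$ in $H_\C$. Thus $\cA_\Sigma$ acts normally on $\Gamma(H_\C)$, and the vector $e_i$
becomes $P^{1/2}e_i$. Let $\jj_0$ be the second quantization of complex conjugation on
$H_\C$. Then $\jj_0\psi=\psi$. Moreover $\jj_0\cA_\Sigma\jj_0$ commutes with
$\cA_\Sigma$, because $\ip{P^{1/2}\xi}{\bar P^{1/2}\eta}=(\xi,B\eta)$ is real. It
follows that
\[
 \gamma(x,y):=\ip{\Psi(x)\psi}{\jj_0\Psi(y)^*\psi}
\]
is a Hermitian form on $\cM$, and $|\gamma(x,y)|\le\|x\Omega\|\,\|y^*\Omega\|$. By (F2),
$\gamma(y_L,y_L)\le\ip{y_L\Omega}{\jj y_L\Omega}$. Letting $L\to\infty$ and using
\eqref{eq:Psi}, we get $(e_i,Be_i)\le(e_i,A_\omega e_i)$. This holds for every $\omega$,
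which proves (a). \qed

\subsection{Proof of Corollary \ref{cor:D} and of the claims in Example \ref{ex:mix}}\label{sec:rest}

Along $\omega$, the trace in \eqref{eq:Dext} tends to
$\ip{W(-e(\xi))\Omega}{\jj W(-e(\eta))\Omega}$. If \eqref{eq:Dext} holds, its mixed
second derivative at the origin gives $A_\omega=B$, and (a) follows. Conversely, let (a)
hold for a finite extension. Extend $e_1,\dots,e_d$ to a basis of $H_0$, and append to
$\Delta^{(n)}$ the corresponding real combinations of the $X_i^{(n)}$. This list
satisfies \eqref{eq:Dext}, because \eqref{eq:chi} holds for every $\omega$.

For the second assertion it suffices to show that $\dim H_0$ is the same for all
extensions that satisfy (a). Fix $\omega$. The objects in \eqref{eq:ultra} and the
vectors \eqref{eq:Ue} do not depend on the extension. The map $1+\jj$ is injective on
$\cK_{\rm sa}$, where $\|(1+\jj)v\|^2\ge2\|v\|^2$. So \eqref{eq:relation} determines
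$UT\zeta$ from $U\zeta$. By induction the vectors $UT^me_i$, $i\le d$, do not depend on
the extension, and neither does their closed real span $UH_0$. This proves the
corollary.

In Example \ref{ex:mix}, apply Theorem \ref{thm:C} to each summand. For $s=1$, the
normalized sums of $\sigma_x$ and $\sigma_y$ form a Gaussian extension with
$\cG_\Sigma=\cC_1$ and $\alpha=\alpha_\Sigma=0$. For $s=0$, the list $\Delta^{(n)}$
itself has $\alpha=\alpha_\Sigma=1$. The values $v_c$ are additive over direct sums, so
Lemma \ref{lem:value} shows that $\frac12\cC_1\oplus\frac12\cG_1$ is a limit model.

In any model, the best test of size zero is the complement of the support of
$\varphi_0$. In $\cG_\Sigma$ this support is the projection onto
$\overline{\cA_\Sigma'\psi}$. By (F3), that space is the Fock space over the closed
complex span $\mathfrak k$ of $H'$. The power is therefore
$1-\exp\{-\frac14\operatorname{dist}(e(h),\mathfrak k)^2\}$. It equals $1-e^{-h^2/4}$ in
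$\cC_1$ and $0$ in $\cG_1$, which gives both claims about the power. \qed

%---------------------------------------------------------------
\section{Applications}\label{sec:appl}
%---------------------------------------------------------------

The theorems of this section are proved in Appendix \ref{app:appl}.

\subsection{Local asymptotic minimax theorem}

Fix a real weight matrix $G>0$, and let $\ell(x):=x^\top Gx$. The minimax risk of a
model and the local asymptotic minimax risk of $\Sn$ are
\begin{align*}
 c_G(\cE)&:=\inf_M\sup_h\int\ell(x-h)\,\varphi_h(M(dx)),\\
 c_G^*&:=\inf_{\{M^{(n)}\}}\ \sup_{L>0}\ \sup_{E}\ \liminf_{n\to\infty}\ \max_{h\in E}
 \int\min\{L,\ell(x-h)\}\,\Tr\rho_{n,h}M^{(n)}(dx),
\end{align*}
where $E$ ranges over the finite subsets of $\R^d$. For $D$-extendible sequences,
$c_G^*$ was determined in \cite[Theorem 5.6]{FY23}.

\begin{theorem}[Minimax theorem for all q-LAN models]\label{thm:minimax}
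For every q-LAN sequence, $c_G^*$ is the infimum of $c_G(\cE)$ over the tilted models
$\cE$ that are limit models of subsequences. If the whole sequence has a limit model
$\cE$, then $c_G^*=c_G(\cE)$.
\end{theorem}

\subsection{Efficiency of estimation from the central sequence}

Since $\cG_J$ is always attainable, so is its optimal linear measurement. This is the
kind of estimator constructed in \cite{YFG,FY23}, applied to $\Delta^{(n)}$ alone. The
coherent model bounds how far it can be from optimal.

\begin{theorem}[Universal efficiency bound]\label{thm:eff}
For every q-LAN sequence with matrix $J=V+\ii S$ and every $G>0$,
\begin{equation}\label{eq:eff}
 (12-8\sqrt2)\,c_G(\cG_J)\le c_G(\cC_J)\le c_G^*\le c_G(\cG_J)
 =\Tr GV^{-1}+\Tr\big|\sqrt G\,V^{-1}SV^{-1}\sqrt G\big| .
\end{equation}
There are estimators whose laws converge to $N(h,C)$ for every $h$, where
$\Tr GC=c_G(\cG_J)$. For every $J$, both $c_G(\cC_J)$ and $c_G(\cG_J)$ occur as values
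of $c_G^*$. There is a q-LAN sequence with $d=2$ and
$c_I^*=(12-8\sqrt2)\,c_I(\cG_J)$.
\end{theorem}

These estimators thus have efficiency at least $12-8\sqrt2\approx0.686$ in every q-LAN
model, and the constant is sharp. Comparison with the SLD bound $\Tr GV^{-1}$ gives only
$1/2$.

\subsection{Independent observations}

In \cite[Appendix C]{FY23}, product models are shown to be $D$-extendible when the
factors and their logarithmic derivatives converge. With countable extensions this
assumption is not needed.

\begin{theorem}\label{thm:prod}
Let $\Sn$ be q-LAN with $\rho_n=\sigma_1\otimes\cdots\otimes\sigma_n$, where the factors
have a common finite dimension. Suppose that
$\Delta_i^{(n)}=n^{-1/2}\sum_{k\le n}L_{k,i}$, where $L_{k,i}$ acts on the $k$th factor,
$\Tr\sigma_kL_{k,i}=0$ and $\sup_{k,i}\|L_{k,i}\|<\infty$. Then every subsequence has a
further subsequence with a Gaussian limit model $\cG_\Sigma$.

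If $(s_k)$ is equidistributed in $[0,1]$, the qubit models
$\bigotimes_{k\le n}\sigma_{s_k,\theta}$ are q-LAN at $0$ and have a Gaussian limit
model, but are not $D$-extendible.
\end{theorem}

%---------------------------------------------------------------
\section{Conclusions}\label{sec:concl}
%---------------------------------------------------------------

As in classical statistics, the expansion of the likelihood ratio is by itself enough
for a representation theorem. The difference is that it does not determine the limit.
It fixes the state on $\cA_J$, and every extension of that state to a QWEP algebra can
occur. $D$-extendibility holds exactly when some finite Gaussian extension of the
central sequence accounts for all limits of tests.

Three questions are not answered here. We have no closed formula for $c_G(\cE)$ when
$\cE$ is not Gaussian. We do not know whether every tilted model has the same laws as a
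QWEP one. Finally, Theorem \ref{thm:C} concerns Gaussian models carried by a list of
observables, and we do not know whether every Gaussian limit model arises in this way.

\appendix
\section*{Appendix}

%---------------------------------------------------------------
\section{Proofs of Lemmas in Section \ref{sec:prelim}}\label{app:lemmas}
%---------------------------------------------------------------

\subsection{Proof of Lemma \ref{lem:trunc}}

Put $Z_n:=\Delta^{(n)}(h)$, $\tilde Z_n:=Z_n+o_h^{(n)}$, $\mu:=N(0,h^\top Vh)$ and
$g(x):=e^{x/2-h^\top Vh/4}$. Write $\|Y\|_n:=\|Y\sqrt{\rho_n}\|_{\rm HS}$. By Definition
\ref{def:qlan}, the laws of $Z_n$ and $\tilde Z_n$ converge to $\mu$, and
\[
 \|e^{\ii t\tilde Z_n}-e^{\ii tZ_n}\|_n^2=2-2\re\Tr\rho_ne^{-\ii tZ_n}e^{\ii t\tilde Z_n}\to0 .
\]
Approximating $g_L$ in $L^2(\mu)$ by trigonometric polynomials, we get
$\|g_L(\tilde Z_n)-g_L(Z_n)\|_n\to0$.

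We also have $\|g(\tilde Z_n)-R_h^{(n)}\|_n\to0$ and $\|R_h^{(n)}\|_n\le1$. Since
$(g-g_L)^2\le g^2-g_L^2$,
\[
 \limsup_n\|R_h^{(n)}-g_L(Z_n)\|_n^2=\limsup_n\|(g-g_L)(\tilde Z_n)\|_n^2\le1-\int g_L^2\,d\mu .
\]
The right side tends to $0$ as $L\to\infty$. In particular $\|R_h^{(n)}\|_n\to1$, so the
positive operator $\rho_{n,h}-R_h^{(n)}\rho_nR_h^{(n)}$ has trace tending to zero. The
lemma now follows from
$\|YY^*-ZZ^*\|_1\le\|Y-Z\|_{\rm HS}(\|Y\|_{\rm HS}+\|Z\|_{\rm HS})$. \qed

\subsection{Proof of Lemma \ref{lem:dense}}

The inequality $\le$ is clear. Let $(M_j)_{j\le l}$ be a POVM in $\pi(\fB)''$. The column
$(M_j^{1/2})_j$ is a contraction. By Kaplansky's theorem for $l\times l$ matrices, and
because contractions lift along $\pi$, it is a strong limit of columns $(\pi(b_j))_j$
with $\sum_jb_j^*b_j\le1$. Then $\pi(b_j^*b_j)\to M_j$ $\sigma$-weakly. Adding
$1-\sum_jb_j^*b_j$ to $b_1^*b_1$ gives POVMs in $\fB$ whose images converge to $M$. \qed

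\subsection{Proof of Lemma \ref{lem:value}}

Let $K_{m,l}(\cE)$ be the set of matrices $(\varphi_{h_i}(M_j))_{i\le m,\,j\le l}$ given
by $l$-valued POVMs, and define $K_{m,l}(\Sn)$ in the same way. These sets are compact
and convex, and their support functions $c\mapsto v_c$ are equi-Lipschitz. So the
inequalities in (i) imply that all points of $K_{m,l}(\Sn)$ lie within $o(1)$ of
$K_{m,l}(\cE)$. Those in (ii) imply the same with the two sets exchanged.

Choose Borel maps $q_k:\R^s\to\R^s$ of finite range with $|q_k(x)-x|\le1/k$ for
$|x|\le k$. If probability measures $\mu_k$ converge weakly to $\mu$, so do their images
under $q_k$.

{\em Sufficiency in (i).} Suppose that the laws of $M^{(n)}$ converge to $\cL_h$ along a
subsequence. Choose $n_k\uparrow\infty$ in it, and finite POVMs $N_k$ in $\cN$, such that
the laws of $N_k$ and of $M^{(n_k)}\circ q_k^{-1}$ under $h_1,\dots,h_k$ differ by at
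most $1/k$ in total variation. Then $\varphi_h\circ N_k\to\cL_h$ weakly for rational $h$.

Let $Y$ be the one-point compactification of $\R^s$. The unital positive maps
$f\mapsto\int f\,dN_k$ from $C(Y)$ to $\cN$ have a cluster point for pointwise
$\sigma$-weak convergence. It is given by a POVM $M$ on $Y$ with values in $\cN$, and
$\varphi_h\circ M=\cL_h$ for rational $h$. Move $M(\{\infty\})$ to the origin. Both sides
are continuous in $h$ for total variation, the right side by \eqref{eq:equi}. So they
agree for all $h$.

{\em Sufficiency in (ii).} Let $M$ be a POVM in $\cN$. If $k(n)\to\infty$ slowly enough,
there are POVMs $M^{(n)}$ whose laws under $h_1,\dots,h_{k(n)}$ are within $1/k(n)$ of
those of $M\circ q_{k(n)}^{-1}$. Their laws converge to $\varphi_h\circ M$ for rational
$h$, and by \eqref{eq:equi} for all $h$.

{\em Necessity.} For (i), take optimal $l$-valued POVMs along a subsequence on which
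$v_c(\Sn)$ tends to its upper limit. Along a further subsequence their laws converge for
rational $h$, and by \eqref{eq:equi} for all $h$. A representing POVM gives the
inequality. For (ii), attain an optimal POVM with values in $\{1,\dots,l\}$, and round
the outcomes to the nearest point of that set. \qed

\subsection{Proof of Lemma \ref{lem:ccr}}

Bring $V^{-1/2}SV^{-1/2}$ to block diagonal form by an orthogonal matrix. Then $\cA_J$
becomes a finite tensor product of copies of $L^\infty(\R)$ and $\BB(\ell^2)$. The state
$\phi_0$ becomes a product of standard normal laws and of thermal or vacuum states, which
are diagonal in the number basis. Each $X(e_i)$ is a real combination of the classical
coordinates and of the quadratures of the modes. We define $X_i^{[k]}$ as the same
combination of the following approximants, and $\cF_k$ as the tensor product of the
following algebras.

In a classical factor, round the coordinate $x$ toward zero to the grid
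$2^{-k}\mathbb Z\cap[-k,k]$, and take the algebra generated by the result. The rounded
values tend to $x$ and are bounded by $|x|$.

In a mode, let $\Pi_k$ project onto the first $k$ number states. Take the algebra
$\BB(\Pi_k\ell^2)\oplus\C(1-\Pi_k)$, and replace $Z=za^*+\bar za$ by $Z_k:=\Pi_kZ\Pi_k$.
Finite vectors form a core for $Z$, so $e^{\ii Z_k}\to e^{\ii Z}$ strongly. After a phase
rotation we may assume $z\ge0$. Then the entries of $Z_k$ lie between $0$ and those of
$Z$. Expanding the exponential gives $\phi_0(e^{Z_k})\le\phi_0(e^Z)$.

Exponentials factorize over the tensor product. So $e^{\ii X^{[k]}(h)}\to W(e(h))$
strongly and $\sup_k\phi_0(e^{2X^{[k]}(h)})<\infty$, for all $h$. By the first property,
$f(X^{[k]}(h))\to f(X(e(h)))$ strongly for $f(x)=\min\{L,e^{x/2}\}$. By the second,
replacing $f$ by $e^{x/2}$ changes the vectors $f(X^{[k]}(h))\psi$ by $O(1/L)$, uniformly
in $k$. \qed

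\subsection{Proof of Lemma \ref{lem:qwep}}

We first reproduce the data exactly by a state, possibly not normal, on a type I factor.
We then approximate this state by a minimax argument.

Write $\cN$ as a quotient of an algebra $\fB\subset\BB(\cH_0)$ with the WEP. Extend the
weak expectation and the quotient map to normal maps
$\BB(\cH_0)^{**}\to\fB^{**}\to\cN$, and call their composition $\beta$. The first map is
the identity on $\fB^{**}\subset\BB(\cH_0)^{**}$. The second is a surjective normal
$*$-homomorphism, so it has a $*$-homomorphic right inverse $\iota$. Thus $\beta$ is
normal, unital and completely positive, and $\beta\iota={\rm id}_\cN$.

Let $f^b_{ij}$ be matrix units of $\cF=\bigoplus_b\mathbb M_{\nu_b}$. Let $\lambda_0$ be the
identity representation of $\cF$ on $\C^\nu=\bigoplus_b\C^{\nu_b}$. The column
$w:=\sum_{b,i}|b,i\rangle\otimes f^b_{1i}$ over $\cN$ satisfies $w^*w=1$ and
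$wx=(\lambda_0(x)\otimes1)w$ for $x\in\cF$. Put $\lambda:=\lambda_0\otimes1$ and
\[
 \Lambda:\mathbb M_\nu\otimes\BB(\cH_0)^{**}\to\cN,\qquad
 \Lambda(z):=w^*({\rm id}\otimes\beta)(z)\,w .
\]
This map is normal, unital and completely positive, and
$\Lambda(\lambda(x)^*z\lambda(y))=x^*\Lambda(z)y$ for $x,y\in\cF$. Every finite POVM $M$
in $\cN$ is the image of a POVM under $\Lambda$. Indeed, the operators
$({\rm id}\otimes\iota)(wM_jw^*)$ are mapped to $M_j$. They sum to a projection whose
complement is mapped to zero, and this complement can be added to one of them.

Let $\sigma$ be the restriction of $\varphi\circ\Lambda$ to $\BB(\C^\nu\otimes\cH_0)$. Then
$\sigma\circ\lambda=\varphi|_\cF$. Let $K_c$ be the set of operators
$\sum_{i,j}c_{ij}\lambda(x_i)^*M_j\lambda(x_i)$, where $M$ ranges over the POVMs on
$\C^\nu\otimes\cH_0$. It is convex and $\sigma$-weakly compact. By the preceding paragraph
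and Lemma \ref{lem:dense},
\[
 \sup_{a\in K_c}\sigma(a)=u_c:=v_c(\{\varphi(x_i^*\,\cdot\,x_i)\}).
\]

Fix $\delta>0$, and choose $a_c\in K_c$ with $\sigma(a_c)>u_c-\delta$. Let $E$ consist of
the $a_c$ and of the images under $\lambda$ of a selfadjoint basis of $\cF$. Let $K$ be
the convex hull of the sets $K_c-u_c1$ and of the points $\pm(a-\sigma(a)1)$, $a\in E$.
It is $\sigma$-weakly compact, and $\sigma\le0$ on $K$. Let $\rho$ range over the convex
set of density operators of finite rank. The minimax theorem gives
\[
 \inf_\rho\max_{a\in K}\Tr\rho a=\max_{a\in K}\inf_\rho\Tr\rho a
 =\max_{a\in K}\min\operatorname{spec}(a)\le\sup_{a\in K}\sigma(a)\le0 .
\]
Choose $\rho$ with $\Tr\rho a<\delta$ on $K$. Then $|\Tr\rho a-\sigma(a)|<\delta$ on $E$,
and $u_c-2\delta<\max_{a\in K_c}\Tr\rho a<u_c+\delta$. This maximum is
$v_c(\{\lambda(x_i)\rho\lambda(x_i)^*\})$, so both estimates hold for small $\delta$.

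Finally, $\rho$ is supported on $\cH:=\C^\nu\otimes\cH_1$ for some finite dimensional
$\cH_1\subset\cH_0$. This subspace reduces $\lambda$, and restricting to it changes none
of the quantities. A small perturbation makes $\rho$ faithful on $\cH$. \qed

%---------------------------------------------------------------
\section{Proofs of Theorems in Section \ref{sec:appl}}\label{app:appl}
%---------------------------------------------------------------

\subsection{Proof of Theorem \ref{thm:minimax}}

Let $\cE$ be a limit model of a subsequence. Attaining its POVMs along that subsequence
gives $c_G^*\le c_G(\cE)$, since the truncated loss is bounded and continuous.

For the converse we use the subsequence argument of \cite[Theorem 8.11]{vaart}, as in
\cite{FY23}. Let $\{M^{(n)}\}$ have the value $u<\infty$ in the definition of $c_G^*$.
Choose $n_k\uparrow\infty$ with
\[
 \int\min\{k,\ell(x-h_i)\}\,\Tr\rho_{n_k,h_i}M^{(n_k)}(dx)\le u+1/k\qquad(i\le k).
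\]
These laws are tight for each rational $h$, so they converge for all rational $h$ along
a subsequence. By \eqref{eq:equi} they are then Cauchy in the Prohorov metric, hence
convergent, for every $h$. By Theorem \ref{thm:B}(i), a further subsequence has a tilted
limit model $\cE$. A representing POVM satisfies
$\int\min\{L,\ell(x-h)\}\varphi_h(M(dx))\le u$ for all $L$ and all rational $h$.
Continuity in $h$ and monotone convergence give $c_G(\cE)\le u$.

The last assertion holds because a limit model of a sequence is also one of each
subsequence, and all limit models of a sequence have the same laws. \qed

\subsection{Proof of Theorem \ref{thm:eff}}

For finite $r$, the minimax risk of $\cG_\Sigma$ is its Holevo bound
\begin{equation}\label{eq:holevo}
 c_G(\cG_\Sigma)=\min\big\{\Tr GC:\ C\text{ real symmetric},\ C\ge[\ip{x_i}{x_j}]_{i,j\le d},\
 x_i\in H,\ \re\ip{x_i}{e_j}=\delta_{ij}\big\}.
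\end{equation}
The lower bound is \cite[Theorem 5.5]{FY23}, and a linear measurement with law $N(h,C)$
attains it \cite[Chapter 6]{Holevo}. For $\cC_J$ the $x_i$ range over all of $\fh_J$. For
$\cG_J$ they must equal $f_i:=\sum_j(V^{-1})_{ij}e_j$, which gives the formula in
\eqref{eq:eff}. Each tilted model contains $\cG_J$, and its laws occur in $\cC_J$. So
Theorems \ref{thm:A} and \ref{thm:minimax} give all assertions except those about the
constant.

Let $C$ and $(x_i)$ be admissible in \eqref{eq:holevo} for $\cC_J$. For $z\in\C^d$ write
$x(z)=\sum_iz^ix_i$ and $f(z)=\sum_iz^if_i$. Put $a:=\|f(z)\|$ and $b:=\|f(\bar z)\|$.
Since $\re\ip{x_i}{f_j}=(V^{-1})_{ij}=\re\ip{f_i}{f_j}$ and $C$ is real,
\[
 a^2+b^2=\re\ip{x(z)}{f(z)}+\re\ip{x(\bar z)}{f(\bar z)}\le(z^*Cz)^{1/2}(a+b).
\]
Moreover $a(a+b)\le\frac{1+\sqrt2}2(a^2+b^2)$. Hence $a^2\le\kappa\,z^*Cz$ with
$\kappa:=(1+\sqrt2)^2/4$. This says that $\kappa C\ge[\ip{f_i}{f_j}]$, so
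$c_G(\cG_J)\le\kappa\,c_G(\cC_J)$. Note that $1/\kappa=12-8\sqrt2$.

For sharpness let $a=\cos\frac\pi8$ and $b=\sin\frac\pi8$. In $\C^2$ take $e_1=(a,b)$ and
$e_2=\ii(a,-b)$. Then $V=I$ and $c_I(\cG_J)=2+2(a^2-b^2)=4a^2$. The vectors
$x_1=(1,1)/(a+b)$ and $x_2=\ii(1,-1)/(a+b)$ are admissible for $\cC_J$ and orthogonal.
So $c_I(\cC_J)\le4/(a+b)^2=4a^2/\kappa$. It remains to take a sequence with limit model
$\cC_J$, which exists by Theorem \ref{thm:A}. \qed

\subsection{Proof of Theorem \ref{thm:prod}}

In an eigenbasis of $\sigma_k$ with eigenvalues $p_a$, define
$(\cD_kY)_{ab}:=\ii\frac{p_a-p_b}{p_a+p_b}Y_{ab}$, with $0/0:=0$. This map preserves
selfadjointness, contracts the Hilbert--Schmidt norm and satisfies
$\Tr\sigma_k\cD_kY=0$. For selfadjoint $Y,Y'$ put $(Y,Y')_k:=\re\Tr\sigma_kYY'$. Entrywise
computation gives
\begin{equation}\label{eq:onesite}
 \im\Tr\sigma_kYY'=(Y,\cD_kY')_k,\qquad
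 \Tr\sqrt{\sigma_k}\,Y\sqrt{\sigma_k}\,Y=\big(Y,(1+\cD_k^2)^{1/2}Y\big)_k .
\end{equation}
Consider the countable list
\[
 X^{(n)}_{i,m}:=n^{-1/2}\sum_{k\le n}\cD_k^mL_{k,i}\qquad(i\le d,\ m\ge0).
\]
Its summands are centered and uniformly bounded. Pass to a subsequence along which all
its covariances converge. Expanding each factor of the product in \eqref{eq:conv} to
second order, with uniform remainder $O(n^{-3/2})$, shows that the list is a Gaussian
extension.

The first identity in \eqref{eq:onesite} gives $De_{i,m}=e_{i,m+1}$. Hence
\[
 (e_i,f(D^2)e_i)=\lim_n\frac1n\sum_{k\le n}(L_{k,i},f(\cD_k^2)L_{k,i})_k
\]
for polynomials $f$, and so for all continuous $f$ on $[-1,0]$. Take $f(t)=\sqrt{1+t}$.
By the second identity, the average on the right is
$\Tr\sqrt{\rho_n}\Delta_i^{(n)}\sqrt{\rho_n}\Delta_i^{(n)}$, since the terms involving two
different factors vanish. The second moments of $\Delta_i^{(n)}$ tend to $V_{ii}$, so no
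truncation is needed in \eqref{eq:alpha}. Thus $\alpha=\alpha_\Sigma$, and Theorem
\ref{thm:C} applies.

The qubit models are q-LAN with $L_k=\sigma_x$, as in Example \ref{ex:mix}. Here
$\cD_k\sigma_x=-s_k\sigma_y$ and $\cD_k^2\sigma_x=-s_k^2\sigma_x$. All covariances are
averages of polynomials in $s_k$, so they converge along the whole sequence. The vectors
$D^{2m}e_1$ have the same Gram matrix as the functions $(-s^2)^m$ in $L^2[0,1]$. Hence
$\dim H_0=\infty$, and Corollary \ref{cor:D} excludes $D$-extendibility. \qed

\end{document}
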